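# Duality gaps that persist for every right-hand side in convex semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Goberna, López and Volle proved that a convex problem on $\mathbb R^n$ with closed data and arbitrarily many constraints has no duality gap, whatever its right-hand side, when its recession cone is a linear space. We construct a problem in the plane, with real-analytic data, a Slater point and a ray as recession cone, whose Lagrangian, perturbational and surrogate duals have a gap for *every* right-hand side. We then identify the index sets that allow this. Consider the problems on $\mathbb R^n$, $n\ge2$, that are consistent for some right-hand side, whose perturbational dual value is not $-\infty$, and whose constraints depend continuously on an index in a metrizable space $T$. All of them have a right-hand side at which the perturbational dual attains the finite primal value if and only if $T$ has Hurewicz's boundedness property. For Borel sets in Polish spaces this means $\sigma$-compactness. A continuous right-hand side of this kind always exists if and only if $T$ is also locally compact. For Borel index sets, the existence of such a right-hand side, or of one with zero gap, is also settled in infinite dimension.

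**Keywords** Convex infinite programming · Duality gap · Right-hand side perturbations · Hurewicz property

**Mathematics Subject Classification** Primary 90C34; Secondary 90C25 · 49N15 · 54D20

## 1 Introduction

Let $C$ be a non-empty convex subset of a real separated locally convex space $X$, and let $f$ and $f_t$, $t\in T\neq\emptyset$, be proper convex functions on $X$. Each right-hand side $b\in\mathbb R^T$ defines a problem

$$(P_b)\quad \inf_x f(x),\ \text{ s.t. } x\in C,\ f_t(x)\le b_t,\ t\in T .$$

Put $M:=\bigcap_{t\in T}\operatorname{dom}f_t$ and $\Omega:=C\cap M\cap\operatorname{dom}f$, and let $\mathbb R^{(T)}_+$ be the cone of non-negative finitely supported functions on $T$. The *perturbational dual* of $(P_b)$ is

$$(Q_b)\quad \sup_\lambda\ d_b(\lambda):=\inf_{x\in\Omega}\Big(f(x)+\sum_{t\in\operatorname{supp}\lambda}\lambda_t\,(f_t(x)-b_t)\Big),\ \text{ s.t. }\lambda\in\mathbb R^{(T)}_+ .$$

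Taking the infimum over $C$ instead of $\Omega$ gives the *Lagrangian dual* $(D_b)$. Excluding $\lambda=0$ from $(D_b)$ gives the *surrogate dual* $(\Delta_b)$ of [10]. These are the three duals compared by Goberna, López and Volle in [11], where the parameter is $\mu=-b$. They satisfy

$$\sup(\Delta_b)\le\sup(D_b)\le\sup(Q_b)\le\inf(P_b).\tag{1.1}$$

We write $(P)$ and $(Q)$ when $b=0$. We call $b$ *consistent* if $\inf(P_b)<+\infty$, and *regular* if $\inf(P_b)=\max(Q_b)\in\mathbb R$. A regular right-hand side can exist only if

$$\Omega\ne\emptyset\quad\text{and}\quad d_0(\lambda)>-\infty\ \text{ for some }\lambda\in\mathbb R^{(T)}_+ .\tag{1.2}$$

The second half of (1.2) is assumption (5.2) of [11].

Suppose that $X=\mathbb R^n$, that $C$ is closed and that the functions are lower semicontinuous (lsc). Let $\operatorname{rec}(P)$ be the cone of recession directions common to $C$, $f$ and all the $f_t$. Corollary 5 in [11] gives

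$$\operatorname{rec}(P)\text{ is a linear space}\ \Longrightarrow\ \min(P_b)=\sup(\Delta_b)\in\mathbb R\ \text{ for every consistent }b.\tag{1.3}$$

Under the same hypothesis, all the values in (1.1) equal $+\infty$ for inconsistent $b$.

We ask whether the absence of a gap survives, for at least one $b$, when the recession hypothesis is removed. For $(D_b)$ and $(\Delta_b)$ it does not: Example 2 in [11] has one constraint, and its gaps are independent of $b$. The dual $(Q_b)$ behaves differently. If $T$ is finite and (1.2) holds, every sufficiently large $b$ satisfies the Slater condition and is therefore regular. The question thus concerns $(Q_b)$ with infinitely many constraints.

Gaps at particular right-hand sides have been known since [9]; see also [16]. For compact $T$ and continuous data on $\mathbb R^n$, the Slater condition excludes them [3,18]. For general $T$, the available results impose closedness or recession conditions [6,7,11], or recover strong duality by changing the dual problem [1,12,13]. To our knowledge, it has not been determined when the finitely supported dual can fail at all right-hand sides at once.

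The answer depends on the topology of $T$. We say that a problem is *continuously indexed* if $t\mapsto f_t(x)$ is continuous for each $x\in\Omega$. For a Borel subset $T$ of a Polish space, our results read as follows.

| Every continuously indexed problem satisfying (1.2) has | if and only if $T$ is |
|---|---|
| a regular $b$, when $X=\mathbb R^n$, $n\ge2$ | $\sigma$-compact |
| a continuous regular $b$, when $X=\mathbb R^n$, $n\ge 2$ | locally compact |
| a $b$ with $\inf(P_b)=\sup(Q_b)\in\mathbb R$, when $X$ is arbitrary | countable |
| a regular $b$, when $X$ is arbitrary | finite |

Section 2 constructs the planar problem (Theorem 1), which shows that (1.3) may fail for every $b$ when $\operatorname{rec}(P)$ is a ray. Section 3 contains the matching positive result (Theorem 2), a form of the Slater theorem for non-compact index sets in which the constraints may be relaxed. Section 4 deals with continuous right-hand sides (Theorem 3), and Section 5 with infinite dimensional spaces (Theorem 4). Section 6 derives the table, the least number of constraints of a gap that persists in finite dimension, and a subdifferentiability property of the value function.

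## 2 The persistent gap property

We first fix some notation. For a finite set $S\subset T$ and a real function $b$ defined at least on $S$, let

$$v_S(b):=\inf\{f(x):\ x\in\Omega,\ f_t(x)\le b_t,\ t\in S\}.$$

This value is non-decreasing in $S$, and

$$d_b(\lambda)\le v_S(b)\le\inf(P_b)\quad\text{whenever }\operatorname{supp}\lambda\subset S.\tag{2.1}$$

The Slater theorem [21, Theorem 2.9.3], applied on $\Omega$, takes the following form.

**Lemma 1** *Let $S$ be finite and $v_S(b)>-\infty$. Assume that some $a\in\Omega$ satisfies $f_t(a)<b_t$ for all $t\in S$. Then $d_b(\lambda)=v_S(b)$ for some $\lambda\in\mathbb R^{(T)}_+$ with $\operatorname{supp}\lambda\subset S$.*

The next notion goes back to Hurewicz [14].

**Definition 1** A metrizable space $T$ has *property* (H) if, for every sequence of continuous functions $u_k:T\to\mathbb R$, there are real numbers $r_k$ such that each $t\in T$ satisfies $u_k(t)\le r_k$ for all but finitely many $k$.

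Every $\sigma$-compact space has (H): take for $r_k$ the maximum of $u_k$ on the first $k$ compact pieces. A Borel subset of a Polish space that is not $\sigma$-compact contains a relatively closed copy of $\mathbb N^{\mathbb N}$ [17, Theorem 21.18]. Extending the coordinate functions by Tietze's theorem shows that such a set fails (H). For general sets of reals, (H) is strictly weaker than $\sigma$-compactness [15].

A discrete space has (H) exactly when its cardinality is less than the *bounding number* $\mathfrak b$. This is the least size of a subset of $\mathbb N^{\mathbb N}$ that no single sequence eventually dominates [2].

**Theorem 1** *Let $T$ be metrizable, and assume one of the following:*

(i) *$T$ fails* (H), *and $B:=\mathbb R^T$;*

(ii) *$T$ is not locally compact, and $B$ is the set of continuous real functions on $T$.*

*Then there is a problem with $X=C=\mathbb R^2$ such that $f$ and the $f_t$ are convex and real-analytic, $(t,x)\mapsto f_t(x)$ is continuous, $f_t(0)=-1$ for all $t$, $\operatorname{rec}(P)$ is a ray, and*

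$$-\infty=\sup(\Delta_b)<0=\max(D_b)=\max(Q_b)<\inf(P_b)\quad\text{for all }b\in B.$$

*Proof* In case (i), take continuous functions $u_k$, $k\ge1$, that witness the failure of (H). In case (ii), let $t_0$ be a point with no compact neighborhood. The closed ball $N_k$ of center $t_0$ and radius $1/k$ is not compact, so it contains an infinite closed discrete set. Tietze's theorem gives a continuous $u_k:T\to\mathbb R$ that is unbounded above on $N_k$. In both cases we replace $u_k$ by $\max\{1,u_1,\dots,u_k\}$, so that $1\le u_1\le u_2\le\cdots$.

Define

$$\varphi_t(z):=\sum_{i=1}^\infty\Big(1-\exp\Big(-\frac{z}{2^iu_i(t)}\Big)\Big).$$

For complex $z$ with $|z|\le R$, the $i$th term has modulus at most $2^{-i}Re^R$. Hence $\varphi_t$ is entire and $(t,z)\mapsto\varphi_t(z)$ is continuous. On $\mathbb R$, the function $\varphi_t$ is concave and increasing, with $\varphi_t(0)=0$.

For $z\ge0$, the $i$th term lies between $0$ and $\min\{1,2^{-i}z/u_i(t)\}$, and it tends to $1$ as $z\to+\infty$. Thus $\varphi_t(z)\to+\infty$ and $\varphi_t(z)/z\to0$ as $z\to+\infty$, and

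$$\varphi_t(z)\le k-1+\frac{z}{u_k(t)}\qquad(z\ge0,\ k\ge1).\tag{2.2}$$

Also, $\varphi_t(z)/|z|\to-\infty$ as $z\to-\infty$.

Take

$$f(y,z):=e^{-y},\qquad f_t(y,z):=y-\varphi_t(z)-1 .$$

The recession directions of $f$ are those with $y\ge0$. Those of $f_t$ are the ones with $y\le0\le z$. So $\operatorname{rec}(P)=\{0\}\times\mathbb R_+$.

If $\lambda\neq0$, the Lagrangian at $(0,z)$ tends to $-\infty$ as $z\to+\infty$. If $\lambda=0$, its infimum is $0$. This gives the three dual values for every $b$.

Suppose now that $\inf(P_b)=0$. Then there are feasible points $(y_k,z_k)$ with $y_k\ge2k+1$. If $b_t\le k$, feasibility gives $\varphi_t(z_k)\ge2k-b_t\ge k$. Hence $z_k>0$ and, by (2.2),

$$u_k(t)\le z_k\quad\text{whenever } b_t\le k.\tag{2.3}$$

In case (i), this contradicts the choice of $(u_k)$. In case (ii), a continuous $b$ satisfies $b\le k$ on $N_k$ for large $k$. Then (2.3) makes $u_k$ bounded above on $N_k$, again a contradiction. □

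*Example 1* Let $T$ be the set of irrational numbers in $]0,1[$, and let $u_k(t)$ be the sum of the first $k$ partial quotients of the continued fraction of $t$. These functions are locally constant. They witness the failure of (H), because the partial quotients can be prescribed arbitrarily. The proof above therefore gives an explicit problem with a gap at every $b\in\mathbb R^T$.

*Example 2* With $\varphi_t$ as in case (i), let $C:=\{(y,z):y\le1\}$ and $f(y,z):=-y$. Let $f_t(y,z):=-1/y-\varphi_t(z)-1$ for $y<0$, and $f_t(y,z):=+\infty$ otherwise. These data are convex and lsc, and every $\lambda\ne0$ again has dual value $-\infty$. If $(y,z)$ is feasible for $b$, then $(-1/y,z)$ is feasible for the problem of Theorem 1, so $y$ stays away from $0$. Consequently, for every $b\in\mathbb R^T$,

$$\sup(\Delta_b)=-\infty,\qquad\max(D_b)=-1,\qquad\max(Q_b)=0,\qquad\inf(P_b)>0 .$$

All the inequalities in (1.1) are thus strict at all right-hand sides.

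*Remark 1* In case (i), every $(P_b)$ in Theorem 1 satisfies all the assumptions of [11, Theorem 2] except the linearity of $\operatorname{rec}(P)$. By [11, Theorem 3], the set $E$ considered there is not closed regarding any vertical line $\{b\}\times\mathbb R$.

## 3 The inf-max property after relaxation

In this section $X=\mathbb R^n$. We use the Slater condition

$$\exists\, a\in\Omega\ \text{ such that }\ f_t(a)<0\ \text{ for all }t\in T.\tag{3.1}$$

Regular right-hand sides are built in two steps. First we relax the constraints until one finite subproblem has the same value as all larger finite subproblems. Then we find a minimizing sequence for that subproblem along which each remaining constraint function is bounded above.

### 3.1 Essential constraints

**Proposition 1** *Assume* (3.1), *and let $G\subset T$ be finite with $v_G(0)>-\infty$. Then there are a finite set $F$ with $G\subset F\subset T$, a finite set $A\subset\Omega$ and $c\in\mathbb R_+^T$ such that $c=0$ on $G$,*

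$$c_t=\max\big(\{0\}\cup\{f_t(x):x\in A\}\big)\quad\text{for }t\notin F,\tag{3.2}$$

*and $v_S(c)=v_F(c)\in\mathbb R$ for every finite $S\supset F$.*

*Proof* Consider all pairs $(F,c)$ in which $F\supset G$ is finite and $c\in\mathbb R^F_+$ vanishes on $G$. Each satisfies $v_G(0)\le v_F(c)\le f(a)$. Call $j\in F$ *essential* if $v_{F\setminus\{j\}}(c)<v_F(c)$. An essential index has a *witness*: a point $x\in\Omega$ with $f(x)<v_F(c)$ and $f_t(x)\le c_t$ for all $t\in F\setminus\{j\}$.

A pair has at most $n$ essential indices. This is known [5,18], and we recall the argument. Suppose that $x_1,\dots,x_{n+1}$ are witnesses of distinct indices, and put $x_0:=a$. By Radon's theorem, $\{0,\dots,n+1\}$ splits into two classes whose corresponding convex hulls share a point $x$. Each constraint of $F$ is violated by at most one $x_i$. It therefore holds throughout one of the classes, and so at $x$. The class not containing $0$ gives $f(x)<v_F(c)$, which is impossible.

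Choose a pair $(F,c)$ with the largest possible number of essential indices. Let $A$ consist of one witness for each of them, and extend $c$ to $T$ by (3.2).

Suppose that $v_S(c)>v_F(c)$ for some finite $S\supset F$, and take such an $S$ minimal. Then every index in the non-empty set $S\setminus F$ is essential for $(S,c)$. By (3.2), the points of $A$ satisfy all the added constraints, so the essential indices of $(F,c)$ remain essential for $(S,c)$. This contradicts the choice of $(F,c)$. □

### 3.2 From ultrafilters to sequences

The next lemma is the only place in this section where (H) is used. Its proof removes directions at infinity one at a time, a device that also underlies the astral space of [8]. Convex functions are allowed here to take the value $-\infty$. A convex function $g:\Omega\to[-\infty,+\infty[$ is either finite on $\Omega$ and continuous on the relative interior $\operatorname{ri}\Omega$, or identically $-\infty$ on $\operatorname{ri}\Omega$ [20, Theorems 7.2 and 10.1].

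**Lemma 2** *Let $T$ be metrizable with* (H), *and let $\beta:T\to\mathbb R$ be continuous. Let $\mathcal U$ be an ultrafilter on a convex set $\Omega\subset\mathbb R^n$, and let $a'\in\operatorname{ri}\Omega$. Let $q,g_t:\Omega\to[-\infty,+\infty[$, $t\in T$, be convex, with $t\mapsto g_t(x)$ upper semicontinuous (usc) for each $x\in\Omega$. Assume that*

$$\lim_{\mathcal U}q\le0,\qquad\lim_{\mathcal U}g_t<\beta(t),\qquad g_t(a')<\beta(t)\qquad(t\in T).$$

*Then there are points $x_k\in\operatorname{ri}\Omega$ and closed sets $Z_k\subset T$ such that each $t\in T$ lies in all but finitely many $Z_k$, and*

$$q(x_k)<1/k,\qquad g_t(x_k)<\beta(t)\ \text{ for all }t\in Z_k .$$

*Proof* We argue by induction on $\dim\Omega$. Identifying the affine hull of $\Omega$ with a Euclidean space, we may assume that $\operatorname{int}\Omega\ne\emptyset$. Below, $g$ denotes any of the functions $q$, $g_t$.

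*Case 1: $\mathcal U$ contains a bounded set.* This case covers dimension $0$. The ultrafilter converges to some $\bar x\in\operatorname{cl}\Omega$, and $x_\theta:=(1-\theta)\bar x+\theta a'\in\operatorname{int}\Omega$ for $0<\theta<1$. For real numbers $r>\lim_{\mathcal U}g$ and $r'>g(a')$ we have

$$g(x_\theta)=\lim_{\mathcal U}g\big((1-\theta)x+\theta a'\big)\le(1-\theta)r+\theta r' .$$

So $g_t(x_\theta)<\beta(t)$ for all $t$ and $\theta$, and $q(x_\theta)<1/k$ for small $\theta$. Take such a point as $x_k$, and let $Z_k:=T$.

*Case 2: $\|x\|\to\infty$ along $\mathcal U$.* Let $e:=\lim_{\mathcal U}x/\|x\|$. For $y\in\operatorname{int}\Omega$ and $s\ge0$,

$$y+se=\lim_{\mathcal U}\Big[\Big(1-\frac{s}{\|x\|}\Big)y+\frac s{\|x\|}\,x\Big].$$

Thus the ray $y+\mathbb R_+e$ lies in $\operatorname{cl}\Omega$, and hence in $\operatorname{int}\Omega$. Since $g$ is bounded above on a member of $\mathcal U$, the same formula gives $g(y+se)\le g(y)$. Therefore $g$ is non-increasing along this ray. If $g$ is finite, convexity makes it non-increasing on all of $(y+\mathbb Re)\cap\Omega$.

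Let $\pi$ be the orthogonal projection onto $e^\perp$. On $\Omega':=\pi(\Omega)$ define the convex function

$$g'(w):=\inf\{g(x):x\in\Omega,\ \pi x=w\}.$$

Whether or not $g$ is finite, we obtain

$$g(y+se)\downarrow g'(\pi y)\quad\text{as }s\to+\infty\qquad(y\in\operatorname{int}\Omega).\tag{3.3}$$

We have $\operatorname{ri}\Omega'=\pi(\operatorname{int}\Omega)$ and $g'\circ\pi\le g$. Moreover, $t\mapsto g'_t(w)$ is usc, being an infimum of usc functions. The induction hypothesis therefore applies to $\Omega'$, $\pi(\mathcal U)$, $\pi a'$, $q'$ and the $g_t'$. It yields points $\pi y_k$, with $y_k\in\operatorname{int}\Omega$, and closed sets $Z'_k$.

For fixed $k$, the sets

$$U_{k,j}:=(T\setminus Z_k')\cup\{t:\ g_t(y_k+je)<\beta(t)\},\qquad j\ge1,$$

are open. By (3.3), they increase with $j$ and cover $T$. With the convention $\operatorname{dist}(t,\emptyset)=+\infty$, the function

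$$u_k(t):=\Big(\sum_{j\ge1}2^{-j}\min\{1,\operatorname{dist}(t,T\setminus U_{k,j})\}\Big)^{-1}$$

is finite and continuous, and $u_k\ge2^j$ outside $U_{k,j}$.

Let $(r_k)$ be given by (H). By (3.3), we can choose $j_k$ with $2^{j_k}>r_k$ and $q(y_k+j_ke)<1/k$. Set

$$x_k:=y_k+j_ke,\qquad Z_k:=Z'_k\cap\{t:u_k(t)\le r_k\}.$$

Each $t$ lies in the closed set $Z_k$ for large $k$. Since $Z_k\subset Z_k'\cap U_{k,j_k}$, we have $g_t(x_k)<\beta(t)$ on $Z_k$. □

### 3.3 The main result

**Theorem 2** *Let $X=\mathbb R^n$. Assume* (1.2), (3.1) *and one of the following:*

(a) *$T$ is metrizable with* (H), *and $t\mapsto f_t(x)$ is usc for each $x\in\Omega$;*

(b) *the restrictions of the $f_t$ to $\Omega$ span a linear space of at most countable dimension;*

(c) *$C$ is closed, $f$ and the $f_t$ are lsc, and $\operatorname{rec}(P)$ is a linear space.*

*Then, for every finite $G\subset T$ and every $\varepsilon>0$, there is $b\in\mathbb R^T_+$ vanishing on $G$ such that*

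$$\sup(Q)-\varepsilon\le\inf(P_b)=\max(Q_b)\le\sup(Q)\in\mathbb R.\tag{3.4}$$

*In case* (c), *$\inf(P_b)$ is attained.*

*Proof* By (1.2) and (3.1), $\sup(Q)$ is finite. Enlarge $G$ so that it contains the support of some $\lambda$ with $d_0(\lambda)\ge\sup(Q)-\varepsilon$. By (2.1), $v_G(0)\ge\sup(Q)-\varepsilon$.

Take $F$, $A$, $c$ from Proposition 1, and put $\alpha:=v_F(c)\ge v_G(0)$. Lemma 1 gives $\bar\lambda$ supported in $F$ with $d_c(\bar\lambda)=\alpha$. By (2.1) and Proposition 1, $\max(Q_c)=\alpha$. Since $c\ge0$, we have $\alpha\le\sup(Q)$.

It now suffices to find $b\ge0$ with $b=c$ on $F$ and $\inf(P_b)\le\alpha$. Indeed, such a $b$ has $d_b(\bar\lambda)=\alpha$, and (3.4) follows from weak duality.

In case (c), take $b:=c$. It is consistent, and (1.3) and (1.1) give $\min(P_c)=\sup(\Delta_c)\le\alpha$.

In cases (a) and (b), consider the sets

$$\{x\in\Omega:\ f(x)<\alpha+\delta,\ f_t(x)\le c_t,\ t\in S\},\qquad\delta>0,\ S\supset F\text{ finite}.$$

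They are non-empty and form a filter base. Let $\mathcal U$ be an ultrafilter on $\Omega$ containing them, and let $q$ be the maximum of $f-\alpha$ and the functions $f_t-c_t$, $t\in F$. Then $\lim_{\mathcal U}q\le0$, and $\lim_{\mathcal U}f_t\le c_t$ for all $t$. Fix $a'\in\operatorname{ri}\Omega$. We claim that some sequence $(x_k)$ in $\Omega$ satisfies

$$q(x_k)<1/k\ \text{ for all }k,\qquad\sup_kf_t(x_k)<+\infty\ \text{ for all }t\in T.\tag{3.5}$$

In case (a), the function $t\mapsto\max\{c_t,f_t(a')\}$ is locally bounded above, by (3.2). A partition of unity provides a continuous $\beta$ strictly above it. Lemma 2, with $g_t:=f_t$, gives (3.5).

In case (b), choose finite dimensional spaces $V_1\subset V_2\subset\cdots$ of real functions on $\Omega$ whose union contains the restrictions of all the $f_t$. The set

$$B_m:=\{(g,r)\in V_m\times\mathbb R:\ \lim_{\mathcal U}g<r\}$$

is convex and has convex complement. In finite dimension, any such set is $\sigma$-compact (see [19] for the structure of these sets). Indeed, unless it is empty or the whole space, separation shows that it is the union of an open half-space and a set of the same kind in the bounding hyperplane. Induction on the dimension then applies.

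It follows that $\{(g,r)\in B_m: g\text{ is convex},\ g(a')<r\}$ is $\sigma$-compact, as the intersection of $B_m$ with a closed set and an open set. The topological sum of these sets over $m$ is metrizable and $\sigma$-compact. Apply Lemma 2 to this index space, attaching to $(g,r)$ the function $g$ and the bound $\beta(g,r):=r$. Every $f_t$ occurs among these functions, so (3.5) holds.

It remains to make the sequence feasible. Choose $\eta>0$ with $f_t(a)\le c_t-\eta$ for $t\in F$, and put

$$\theta_k:=\frac1{1+k\eta},\qquad x_k':=(1-\theta_k)x_k+\theta_ka .$$

For $t\in F$ we get $f_t(x'_k)-c_t\le(1-\theta_k)/k-\theta_k\eta=0$. Also $\limsup_kf(x_k')\le\alpha$. Define $b:=c$ on $F$, and

$$b_t:=\max\{0,\ \sup_kf_t(x_k')\}\quad\text{for }t\notin F .$$

These numbers are finite by (3.5) and convexity. Every $x'_k$ is feasible for $(P_b)$, so $\inf(P_b)\le\alpha$. □

*Remark 2* Case (b) covers any family of convex polynomial constraints, and in particular the linear problems of [11, Section 6] on $\mathbb R^n$. So the analytic constraints in Theorem 1(i) cannot be replaced by polynomials.

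*Remark 3* The dimension in Theorem 1(i) cannot be lowered either, because for $n=1$ Theorem 2 holds without (a), (b) or (c). To see this, give $T$ the discrete topology. Case 1 of Lemma 2 does not use (H). In Case 2, (3.3) gives $q(a'+se)\downarrow\inf_\Omega q\le0$, while $f_t(a'+se)\le f_t(a')$. Either way (3.5) holds.

## 4 Continuous right-hand sides

The right-hand side produced by Theorem 2 may be discontinuous. Theorem 1(ii) shows that this is unavoidable for $T=\mathbb Q$, for instance. The lack of local compactness is the only obstruction.

**Theorem 3** *Let $X=\mathbb R^n$, and let $T$ be a locally compact metrizable space with* (H). *Assume that the problem is continuously indexed and satisfies* (1.2) *and* (3.1). *Then, for every compact $K\subset T$ and every $\varepsilon>0$, there is a continuous $b\ge0$ that vanishes on $K$ and satisfies* (3.4).

*Proof* We may assume that $K$ is non-empty and contains the support of some $\lambda$ with $d_0(\lambda)\ge\sup(Q)-\varepsilon$. Take a partition of unity on $T$ by non-zero continuous functions whose supports are compact and form a locally finite family. Add to it a continuous $\rho_0:T\to[0,1]$ with compact support and $\rho_0=1$ on $K$. Call the resulting family $(\rho_i)_{i\in I}$.

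The discrete space $I$ has (H). Indeed, choose $t_i$ with $\rho_i(t_i)>0$. Given functions $w_k:I\to\mathbb R$, the functions $u_k:=\sum_i|w_k(i)|\rho_i/\rho_i(t_i)$ are continuous on $T$ and satisfy $u_k(t_i)\ge w_k(i)$.

Put $s_t:=-f_t(a)>0$ and $p_t:=1+f_t/s_t$. For $x\in\Omega$, define

$$h_i(x):=\max_{t\in\operatorname{supp}\rho_i}\rho_i(t)p_t(x)-1 .$$

These functions are finite and convex on $\Omega$, and $h_i(a)=-1$. Consider the auxiliary problem of minimizing $f$ on $\Omega$ under the constraints $h_i\le0$, $i\in I$. The inequality $h_0(x)\le0$ implies $f_t(x)\le0$ on $K$, and hence $f(x)\ge d_0(\lambda)$. By Lemma 1, the auxiliary problem satisfies (1.2). Theorem 2(a) gives it a regular right-hand side $\gamma\in\mathbb R_+^I$ with $\gamma_0=0$. Let $\alpha$ be the corresponding optimal value.

Define

$$m(t):=\max_{i\in I}\frac{\rho_i(t)}{1+\gamma_i}\in\ ]0,1],\qquad b_t:=s_t\Big(\frac1{m(t)}-1\Big).$$

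Then $b$ is continuous, non-negative and zero on $K$. For $x\in\Omega$ and $t\in T$,

$$f_t(x)\le b_t\iff\rho_i(t)p_t(x)\le1+\gamma_i\ \text{ for all }i\in I.\tag{4.1}$$

Hence $\inf(P_b)=\alpha\ge d_b(\lambda)=d_0(\lambda)$.

Let $J\ni0$ be a finite set supporting an optimal multiplier of the auxiliary problem at $\gamma$. The set $L:=\bigcup_{i\in J}\operatorname{supp}\rho_i$ is compact. By (4.1), and by (2.1) for the auxiliary problem,

$$x\in\Omega,\ f_t(x)\le b_t\text{ for all }t\in L\ \Longrightarrow\ f(x)\ge\alpha.\tag{4.2}$$

We finish with the classical Helly reduction for compact index sets [3,18]. Suppose that $v_S(b)<\alpha$ for every finite $S\subset L$. For each tuple in $L^{n+1}$, a small step towards $a$ then gives a point of $\Omega$ with $f<\alpha$ that satisfies the corresponding constraints strictly. The same point serves all nearby tuples. By compactness, a finite set $Y$ of such points serves all of $L^{n+1}$.

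The polytopes $\operatorname{co}\{x\in Y:f_t(x)<b_t\}$, $t\in L$, form a finite family in which any $n+1$ members meet. By Helly's theorem they have a common point, and this point violates (4.2).

Thus $v_S(b)=\alpha$ for some finite $S\subset L$. Lemma 1 gives $\max(Q_b)=\alpha$, and $\alpha\le\sup(Q)$ because $b\ge0$. □

## 5 Infinite dimensional problems

In infinite dimension, a zero gap and dual attainment have different thresholds, and compactness of $T$ guarantees neither.

**Theorem 4** (i) *Let $X$ be arbitrary and $T$ countable. Under* (1.2), *some $b$ satisfies $\inf(P_b)=\sup(Q_b)\in\mathbb R$.*

(ii) *If $T$ is an infinite metrizable space, some problem indexed by $T$ has no regular right-hand side.*

(iii) *If $T$ is separable, metrizable and contains a Cantor set, some problem indexed by $T$ satisfies $\max(Q_b)=0<\inf(P_b)$ for all $b\in\mathbb R^T$.*

*The problems in* (ii) *and* (iii) *can be taken with $X=C=\ell_2$, a continuous convex objective $f\ge0$, and jointly continuous affine constraints with $f_t(0)=-1$.*

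*Proof* (i) Adding constants to the $f_t$, we may assume (3.1). Write $T$ as the union of finite sets $T_0\subset T_1\subset\cdots$, where $T_0$ contains the support of a multiplier as in (1.2). Put $b:=0$ on $T_0$.

Suppose that $b\ge0$ has been defined on $T_k$. Then $v_{T_k}(b)$ is finite. Choose $x_k\in\Omega$ satisfying the constraints in $T_k$, with $f(x_k)\le v_{T_k}(b)+2^{-k}$, and set

$$b_t:=\max\{0,f_t(x_0),\dots,f_t(x_k)\}\quad\text{for }t\in T_{k+1}\setminus T_k .$$

Every $x_k$ is feasible for the resulting problem $(P_b)$. By Lemma 1, $\inf(P_b)\le\sup(Q_b)+2^{-k}$ for all $k$.

(ii) Take pairwise disjoint non-empty open sets $W_k\subset T$, $k\ge1$, and non-zero continuous functions $\rho_k:T\to[0,1]$ vanishing outside $W_k$. With $\psi(s):=\ln(1+e^{-s})$, define for $x=(\xi_k)\in\ell_2$

$$f(x):=\sum_k2^{-k}\psi(\xi_k),\qquad f_t(x):=\sum_k2^{-k}\rho_k(t)\xi_k-1 .$$

Let $b$ be consistent and $S\subset T$ finite, and choose $k$ with $W_k\cap S=\emptyset$. A constraint with $\rho_k(t)>0$ imposes a bound $\xi_k\le\gamma$ on all feasible points. Starting from any feasible point and letting $\xi_k\to+\infty$ preserves the constraints in $S$. Hence

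$$v_S(b)\le\inf(P_b)-2^{-k}\psi(\gamma)<\inf(P_b).$$

By (2.1), $b$ is not regular.

(iii) Embed $T$ in a compact metric space $\widehat T$. Let $\nu$ be a non-atomic Borel probability carried by a Cantor set $K\subset T$. Choose functions $e_k\in\mathcal C(\widehat T)$ with $\|e_k\|_\infty\le2^{-k}$ and dense linear span. The operator $\Lambda x:=\sum_k\xi_ke_k$ from $\ell_2$ to $\mathcal C(\widehat T)$ is bounded and has dense range. Put

$$f(x):=\int e^{-\Lambda x}\,d\nu,\qquad f_t(x):=(\Lambda x)(t)-1 .$$

Fix $b$. The closed sets $K_N:=\operatorname{cl}\{t\in K:b_t+1\le N\}$, $N\ge1$, cover $K$, so one of them has positive measure. Every feasible $x$ satisfies $\Lambda x\le N$ on $K_N$. Thus $\inf(P_b)\ge e^{-N}\nu(K_N)>0$ for that $N$.

Now let $S$ be finite, and take $R>0$ with $-R-1<b_t$ on $S$. For each $j\ge1$ there is a continuous $g:\widehat T\to[-R,j]$ that equals $-R$ on $S$ and equals $j$ outside an open set of measure less than $1/j$. It satisfies

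$$g(t)-1<b_t\ \ (t\in S),\qquad\int e^{-g}\,d\nu<e^R/j+e^{-j}.$$

These conditions are open in $\mathcal C(\widehat T)$, so some $\Lambda x$ satisfies them too. Therefore $v_S(b)=0$. By (2.1) and $d_b(0)\ge0$, we get $\max(Q_b)=0$. □

The next example shows that Theorem 2(c) also needs finite dimension, even when $C$ is compact, so that [11, Corollary 5] applies.

*Example 3* In $\ell_2$, let $C:=\{x:0\le\xi_k\le2^{-k},\ k\ge1\}$ and $f(x):=\sum_k2^{-k}\xi_k$. For $k\ge1$, let $f_k(x):=1/\xi_k-2^k-1$ if $\xi_k>0$, and $f_k(x):=+\infty$ otherwise. Conditions (1.2) and (3.1) hold. For consistent $b$, the constraints read $\xi_k\ge\gamma_k$ with $\gamma_k>0$. Given a finite $S$, choose $k\notin S$ and replace the $k$th coordinate of a feasible point by $\gamma_k/2$. The new point lies in $\Omega$ and satisfies the constraints in $S$. Hence $v_S(b)\le\inf(P_b)-2^{-k-1}\gamma_k$, and no $b$ is regular.

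## 6 Applications

### 6.1 Classification of index sets

**Corollary 1** *Let $T$ be metrizable and $n\ge2$. Consider the continuously indexed problems on $\mathbb R^n$ with index set $T$ that satisfy* (1.2). *The following statements are equivalent:*

(i) *Each of them has a regular $b$.*

(ii) *Each of them has a $b$ with $\inf(P_b)=\sup(Q_b)\in\mathbb R$.*

(iii) *$T$ has* (H).

*If $b$ is required to be continuous in* (i) *and* (ii), *each of these statements holds if and only if $T$ is locally compact and has* (H).

*Proof* Pick $a\in\Omega$ and replace $f_t$ by $f_t-f_t(a)-1$. This shifts the right-hand sides by a continuous function and ensures (3.1). Sufficiency then follows from Theorems 2 and 3. Necessity follows from Theorem 1, after adding $n-2$ variables on which the data do not depend. □

**Corollary 2** *The four equivalences in the table of Section 1 hold for every non-empty Borel subset $T$ of a Polish space.*

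*Proof* For such $T$, (H) is equivalent to $\sigma$-compactness, and local compactness implies $\sigma$-compactness. So Corollary 1 gives the first two rows. An uncountable Borel set contains a Cantor set [17, Theorem 13.6], so Theorem 4(i) and (iii) give the third row. Lemma 1 and Theorem 4(ii) give the fourth. □

Applying Corollary 1 to discrete spaces removes all continuity assumptions.

**Corollary 3** *Let $n\ge2$. Among the convex problems on $\mathbb R^n$ that satisfy* (1.2) *and have $\sup(Q_b)<\inf(P_b)$ for every consistent $b$, the least number of constraints is $\mathfrak b$.*

*Remark 4* Since $\aleph_1\le\mathfrak b\le2^{\aleph_0}$, countably many constraints never suffice, while a continuum of them does. Whether $\aleph_1$ constraints suffice is independent of ZFC, because the equality $\mathfrak b=\aleph_1$ is [2].

### 6.2 Subdifferentiability of the value function

Let $v(b):=\inf(P_b)$, and give $\mathbb R^T$ the product topology. By the formula for $v^*$ in [11, (5.1)], $b$ is regular exactly when $v(b)$ is finite and $\partial v(b)\ne\emptyset$. The Brøndsted–Rockafellar theorem [4] does not apply to $v$: this function need not be lsc, and $\mathbb R^T$ is not a Banach space when $T$ is infinite. Indeed, the value function in Theorem 1(i) is nowhere subdifferentiable.

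**Corollary 4** *Let $X=\mathbb R^n$, and assume* (1.2) *and one of the conditions* (a), (b), (c) *of Theorem 2. Then $v$ is subdifferentiable on a dense subset of $\operatorname{dom}v$.*

*Proof* Let $\bar b\in\operatorname{dom}v$, let $a\in\Omega$ be feasible for it, and fix a finite $G\subset T$ and $\delta>0$. Choose $b^0\in\mathbb R^T$ with $b^0=\bar b+\delta$ on $G$ and $b^0_t>f_t(a)$ for all $t$. In case (a) we can take $b^0$ lsc, by starting from a sufficiently large continuous majorant of $t\mapsto f_t(a)$ and lowering its values on $G$.

The constraints $f_t-b^0_t$ satisfy the assumptions of Theorem 2. That theorem gives a regular right-hand side for the original problem equal to $\bar b+\delta$ on $G$. As $G$ and $\delta$ are arbitrary, the regular right-hand sides are dense in $\operatorname{dom}v$. □

## References

1. Basu, A., Martin, K., Ryan, C.T.: Strong duality and sensitivity analysis in semi-infinite linear programming. Math. Program. **161**, 451–485 (2017)
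2. Blass, A.: Combinatorial cardinal characteristics of the continuum. In: Handbook of Set Theory, pp. 395–489. Springer, Dordrecht (2010)
3. Borwein, J.M.: Direct theorems in semi-infinite convex programming. Math. Program. **21**, 301–318 (1981)
4. Brøndsted, A., Rockafellar, R.T.: On the subdifferentiability of convex functions. Proc. Am. Math. Soc. **16**, 605–611 (1965)
5. Calafiore, G., Campi, M.C.: Uncertain convex programs: randomized solutions and confidence levels. Math. Program. **102**, 25–46 (2005)
6. Dinh, N., Goberna, M.A., López, M.A., Volle, M.: Relaxed Lagrangian duality in convex infinite optimization: reducibility and strong duality. arXiv:2106.01662 (2021)
7. Dinh, N., Goberna, M.A., López, M.A., Volle, M.: Relaxed Lagrangian duality in convex infinite optimization: reverse strong duality and optimality. arXiv:2106.09299 (2021)
8. Dudík, M., Schapire, R.E., Telgarsky, M.: Convex analysis at infinity: an introduction to astral space. arXiv:2205.03260 (2022)
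9. Duffin, R.J., Karlovitz, L.A.: An infinite linear program with a duality gap. Manag. Sci. **12**, 122–134 (1965)
10. Goberna, M.A., López, M.A., Volle, M.: Primal attainment in convex infinite optimization duality. J. Convex Anal. **21**(4) (2014)
11. Goberna, M.A., López, M.A., Volle, M.: New glimpses on convex infinite optimization duality. RACSAM **109**, 431–450 (2015)
12. Goberna, M.A., Volle, M.: Duality for convex infinite optimization on linear spaces. Optim. Lett. (2022). arXiv:2106.14573
13. Hantoute, A., Kruger, A.Y., López, M.A.: Strong duality in infinite convex optimization. arXiv:2507.04217 (2025)
14. Hurewicz, W.: Über Folgen stetiger Funktionen. Fund. Math. **9**, 193–204 (1927)
15. Just, W., Miller, A.W., Scheepers, M., Szeptycki, P.J.: The combinatorics of open covers II. Topol. Appl. **73**, 241–266 (1996)
16. Karney, D.F.: Duality gaps in semi-infinite linear programming—an approximation problem. Math. Program. **20**, 129–143 (1981)
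17. Kechris, A.S.: Classical Descriptive Set Theory. Springer, New York (1995)
18. Levin, V.L.: Application of E. Helly's theorem to convex programming, problems of best approximation and related questions. Math. USSR Sb. **8**, 235–247 (1969)
19. Martínez-Legaz, J.-E., Singer, I.: The structure of hemispaces in $\mathbb R^n$. Linear Algebra Appl. **110**, 117–179 (1988)
20. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
21. Zălinescu, C.: Convex Analysis in General Vector Spaces. World Scientific, River Edge (2002)
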